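# Nonlinear Images of Convex Sets: Stable Strong Convexity and Its Exact Radius

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the image of a Cartesian product of finitely many strongly convex bodies under a $C^{1,1}$ mapping, in Hilbert spaces of dimension at least two. We replace the covering assumption in Ivanov's theorems by an inequality at the maximizers of linear functionals of the mapping. This inequality is necessary and sufficient for the image to stay convex under small perturbations of the sets and $C^1$-small perturbations of the mapping, when the radii of the sets and a positive bound on the Lipschitz constant of the derivative are kept fixed. We give an exact formula for the upper limit of the radius of strong convexity of the image under such perturbations. For a finite-dimensional target space we obtain a criterion and the exact radius for every fixed bounded closed convex set. We also remove the covering assumption from Ivanov's sufficient condition for weak convexity of the image.

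*Keywords:* $C^{1,1}$ mapping, strong convexity, weak convexity, stable convexity, the Polyak convexity principle.

*2020 Mathematics Subject Classification:* 52A05, 46T20.

## 1. Introduction

A smooth mapping usually destroys convexity, but it may preserve the convexity of a set that is curved enough. In optimization and control this effect yields Lagrange duality and convex reachable sets. The basic result is due to Polyak [12]: a $C^{1,1}$ mapping between Hilbert spaces sends small balls around a regular point to convex sets. Banach space versions are given in [1, 15, 16], and other sufficient conditions in [2, 10]. Second order conditions for images under diffeomorphisms were found by Reißig [13] and by Weber and Reißig [18]. Preservation of weak convexity by $C^{1,1}$ diffeomorphisms goes back to Federer [6].

Ivanov [9, Theorems 4.2, 4.6] proved a nonlocal quantitative form of Polyak's principle. Let $S$ be the product of $n\le2$ strongly convex sets with radii $r_i$, and let $\mathcal Df$ be $\gamma$-Lipschitz on $S$. Suppose that in the $i$-th variable $f$ is $L_i$-Lipschitz and covering with constant $\sigma_i>r_i\gamma$. Then $f(S)$ is strongly convex with radius

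$$\sum_{i=1}^n\frac{r_iL_i^2}{\sigma_i-r_i\gamma}.\tag{1}$$

This radius cannot be lowered in terms of the same constants. However, covering requires $\|\mathcal D_if(x)^*p\|\ge\sigma_i$ for every unit vector $p$ and every $x\in S$.

We show that for each $p$ this inequality is needed at only one point, the maximizer of $\langle p,f\rangle$ on $S$. The number of factors is arbitrary, and $f$ may even be constant on an open part of $S$. We also replace (1) by an operator expression that never exceeds it (Theorem 4.3).

Our main result, Theorem 5.3, shows that the new condition and the new radius are optimal for each individual mapping and set. Let $\gamma>0$, let the sets have interior points, and let all spaces have dimension at least two. Then the condition holds if and only if the image stays convex under Hausdorff-small perturbations of the sets and $C^1$-small perturbations of the mapping that respect $r_i$ and $\gamma$. The operator expression equals the upper limit of the radii of the perturbed images. Theorem 5.5 answers both questions for an arbitrary bounded closed convex set, which is not perturbed, when the target space has finite dimension at least two. These necessity statements concern stable convexity, since a single image can be convex by accident. For weak convexity we prove a sufficient condition only.

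The closest earlier results on stability known to us concern quadratic mappings in finite dimensions. Gutkin, Jonckheere and Karow [8] and Sheriff [14] studied stable convexity of joint numerical ranges and quadratic images, and Dymarsky [5] did so for quadratic images of a ball. Two ideas of Section 5 come from this line of work: a non-unique maximizer lets a perturbation break convexity, and a continuous choice of maximizers excludes holes for topological reasons. The second idea is developed for general mappings in [3]. It is not available for infinite-dimensional targets, where we use a convexification argument instead.

Sections 2 and 3 contain the tools. In Section 4 we prove strong convexity of the image, and in Section 5 the converse results. Section 6 treats weak convexity.

## 2. Auxiliary notions and results

All spaces are real Hilbert spaces, and products carry the Hilbert product norm. We write $B_r(c)$ for a closed ball and $h$ for the Hausdorff distance. For $v\neq0$, $Q_v$ is the orthogonal projection onto $v^\perp$. The Lipschitz constant of $f$ on $S$ is $\operatorname{lip}(f,S)$. The mapping $f$ is *covering* on $S$ with constant $\sigma>0$ if $B_{\sigma t}(f(x))\subset f(B_t(x))$ whenever $B_t(x)\subset S$.

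Let $\Omega\subset X$ be convex and $\gamma\ge0$. The class $\mathcal F_\gamma(\Omega,Y)$ consists of the mappings $f$ into $Y$ that are defined near $\Omega$, are Fréchet differentiable on $\Omega$, and satisfy $\operatorname{lip}(\mathcal Df,\Omega)\le\gamma$. For such $f$,

$$\|f(x')-f(x)-\mathcal Df(x)(x'-x)\|\le\frac\gamma2\|x'-x\|^2\qquad\forall x,x'\in\Omega.\tag{2}$$

Put $f_p=\langle p,f\rangle$, so that $\nabla f_p(x)=\mathcal Df(x)^*p$. By (2), the function $\frac\gamma2\|\cdot\|^2-f_p$ is convex on $\Omega$ for every unit $p$. For bounded $\Omega$ we measure distances in $\mathcal F_\gamma(\Omega,Y)$ by

$$\|f\|_1=\sup_\Omega\|f\|+\sup_\Omega\|\mathcal Df\|.$$

A point $a\in S$ is a *strong maximizer* of a function on $S$ if every maximizing sequence converges to $a$. A continuous function on a closed set has a strong maximizer as soon as all its maximizing sequences are Cauchy, since any two of them can be interlaced.

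**Lemma 2.1.** *Let $S$ be bounded, closed and convex, and let $\{x^k\}$ be a maximizing sequence of $\varphi\in\mathcal F_\gamma(S,\mathbb R)$. Put $v^k=\nabla\varphi(x^k)$ and let $z^k$ maximize $\langle v^k,\cdot\rangle$ on $S$. If, for some $\mu>\gamma$ and all large $k,m$,*

$$\langle v^k,x^m-z^k\rangle\le-\frac\mu2\|x^m-z^k\|^2,\tag{3}$$

*then $\{x^k\}$ converges.*

**Proof.** Applying (2) to $x^k$ and $x^k+t(z^k-x^k)$, where $0<t\le1$, we get

$$0\le t\langle v^k,z^k-x^k\rangle\le\sup_S\varphi-\varphi(x^k)+\frac{\gamma t^2}2(\operatorname{diam}S)^2.$$

Hence $\langle v^k,z^k-x^k\rangle\to0$, and (3) with $m=k$ gives $x^k-z^k\to0$. Now (2) and (3) yield

$$\varphi(x^m)-\varphi(x^k)\le-\frac{\mu-\gamma}2\|x^m-x^k\|^2+o(1),\qquad k,m\to\infty.$$

The left side tends to zero, so the sequence is Cauchy. □

The next lemma uses the standard logarithmic cut-off.

**Lemma 2.2.** *Let $\Omega$ be bounded and convex, $\gamma'<\gamma$, $f\in\mathcal F_{\gamma'}(\Omega,Y)$ and $a\in\Omega$. Put $\ell(x)=f(a)+\mathcal Df(a)(x-a)$. For every $\varepsilon>0$ there is a smooth $\chi\colon X\to[0,1]$, vanishing near $a$, such that $g=\chi f+(1-\chi)\ell$ belongs to $\mathcal F_\gamma(\Omega,Y)$ and $\|g-f\|_1<\varepsilon$.*

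**Proof.** Take a smooth $\eta\colon\mathbb R\to[0,1]$ equal to $0$ on $(-\infty,-2]$ and to $1$ on $[-1,\infty)$. With $t=\|x-a\|$ and $k\in\mathbb N$, put $\chi(x)=\eta(k^{-1}\ln t)$ and $\chi(a)=0$. Then $\|\nabla\chi\|\le C/(kt)$ and $\|\nabla^2\chi\|\le C/(kt^2)$, where $C$ does not depend on $k$.

On $\Omega$ the remainder $w=f-\ell$ satisfies $\|w\|\le\gamma t^2/2$ and $\|\mathcal Dw\|\le\gamma t$. Since $g=\ell+\chi w$, the local Lipschitz constant of $\mathcal Dg$ at any point is at most

$$\gamma'+2\|\mathcal Dw\|\|\nabla\chi\|+\|w\|\|\nabla^2\chi\|\le\gamma'+3C\gamma/k.$$

As $\Omega$ is convex, $g\in\mathcal F_\gamma(\Omega,Y)$ for large $k$. The difference $g-f=(\chi-1)w$ vanishes for $t\ge e^{-k}$, so the same bounds give $\|g-f\|_1=O(e^{-k})$. □

We also need the following form of the Borwein–Preiss variational principle.

**Proposition 2.3.** ([4, Chapter 1, Theorem 4.2].) *Let $\varphi$ be continuous and bounded below on a nonempty closed set $S\subset X$. Then there are a minimizing sequence $\{x^k\}\subset S$ and points $z^k\in X$ such that $x^k-z^k\to0$ and $x^k$ minimizes $\varphi+\|\cdot-z^k\|^2$ on $S$.*

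## 3. Strongly and weakly convex sets

Let $N(x,S)$ denote the Fréchet normal cone. A nonempty set $S$ is *strongly convex* with radius $r>0$ if it is the intersection of a nonempty family of closed balls of radius $r$. The infimum of such $r$ is $\mathcal R^+(S)$, and every positive $r\ge\mathcal R^+(S)$ is admissible. For such $r$ one has $S\subset B_r(x-re)$ for all $x\in S$ and unit $e\in N(x,S)$; see [7] or [9, Proposition 3.2]. Equivalently,

$$\langle v,x'-x\rangle\le-\frac{\|v\|}{2r}\|x'-x\|^2\qquad\forall x,x'\in S,\ \forall v\in N(x,S).\tag{4}$$

A strongly convex set other than a point has nonempty interior.

A closed set $S$ is *weakly convex* with radius $r>0$ if

$$\langle v,x'-x\rangle\le\frac{\|v\|}{2r}\|x'-x\|^2\qquad\forall x,x'\in S,\ \forall v\in N(x,S).\tag{5}$$

Strong convexity is known to be a local property [17]. We use a version of this fact for support functions.

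**Lemma 3.1.** *Let $\dim Y\ge2$ and $R>0$. Let $K\subset Y$ be bounded, closed and convex, with support function $s$. Suppose that for every unit $p$ there is $y_p\in K$ such that, for each $q\in Y$,*

$$s(p+tq)\le\langle p+tq,y_p\rangle+\frac{Rt^2}2\|Q_pq\|^2+o(t^2),\qquad t\to0.\tag{6}$$

*Then $K$ is strongly convex with radius $R$.*

**Proof.** By (6), $s(p)=\langle p,y_p\rangle$. Put $\varphi=R\|\cdot\|-s$. Since $\|p+tq\|=1+t\langle p,q\rangle+\frac{t^2}2\|Q_pq\|^2+o(t^2)$, we have

$$\varphi(p+tq)\ge\varphi(p)+t\langle Rp-y_p,q\rangle+o(t^2).$$

By homogeneity, the lower second symmetric derivative of $\varphi$ is nonnegative at every nonzero point and in every direction. Hence $\varphi$ is convex on each segment that avoids $0$. Otherwise, after adding $\varepsilon t^2$ and an affine function of the parameter $t$ of the segment, it would have an interior maximum. As $\varphi$ is continuous and $\dim Y\ge2$, it is convex on $Y$.

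The last display now shows that $Rp-y_p$ is a subgradient of $\varphi$ at $p$. Thus $\varphi(q)\ge\langle Rp-y_p,q\rangle$ for all $q$, which means that $K\subset B_R(y_p-Rp)$. This ball lies in the half-space $\{y:\langle p,y\rangle\le s(p)\}$. Therefore $K$ is the intersection of these balls. □

## 4. Strong convexity of the image

The first lemma adapts to general sets the familiar device of convexifying a function on a ball by adding a multiple of the constraint.

**Lemma 4.1.** *Let $S\subset X$ be bounded, closed and convex, $f\in\mathcal F_\gamma(S,Y)$ and $\mu>\gamma$. Suppose that for every unit $p\in Y$ there is $a(p)\in S$ with*

$$\langle\nabla f_p(a(p)),x-a(p)\rangle\le-\frac\mu2\|x-a(p)\|^2\qquad\forall x\in S.\tag{7}$$

*Then $f(S)$ is closed and convex.*

**Proof.** For $x\in S$ put

$$W(x)=\inf_{\|p\|=1}\Big(-\langle\nabla f_p(a(p)),x-a(p)\rangle-\frac\mu2\|x-a(p)\|^2\Big).$$

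Then $W\ge0$ and $W(a(p))=0$. The function $-W-\frac\mu2\|\cdot\|^2$ is a supremum of continuous affine functions. By (2),

$$f_p(x)\le f_p(x)+W(x)\le f_p(a(p))-\frac{\mu-\gamma}2\|x-a(p)\|^2\qquad\forall x\in S.\tag{8}$$

So $f(S)$ is contained in the closed convex set

$$K=\{y:\ \langle p,y\rangle\le f_p(a(p))\text{ for all unit }p\}.$$

Fix $y\in K$. For unit $q$ the function $\Phi_q=\langle q,y-f\rangle-W$ is convex and lower semicontinuous on $S$. The same is true of $\Phi=\sup_q\Phi_q=\|y-f\|-W$. By weak compactness, $\Phi$ attains its minimum on $S$ at some $z$.

Assume that $d=\|y-f(z)\|>0$, and put $p=(y-f(z))/d$. Then

$$\|y-f(x)\|\le\frac{\|y-f(x)\|^2+d^2}{2d}=\langle p,y-f(x)\rangle+\frac{\|f(x)-f(z)\|^2}{2d}.$$

Since $f$ is Lipschitz on $S$ and $\Phi(z)=\Phi_p(z)$, it follows that $\Phi_p(x)\ge\Phi_p(z)-C\|x-z\|^2$ on $S$ for some $C$. By convexity, $z$ minimizes $\Phi_p$, that is, $z$ maximizes $f_p+W$. Now (8) forces $z=a(p)$. Hence $\langle p,y\rangle=f_p(a(p))+d$, contrary to $y\in K$. Thus $y=f(z)$, and $f(S)=K$. □

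In the rest of this section $X=X_1\times\dots\times X_n$ and $S=S_1\times\dots\times S_n$, where $S_i\subset X_i$ is strongly convex with radius $r_i$. For $f\in\mathcal F_\gamma(S,Y)$ let $\mathcal D_if$ be the derivative in the $i$-th variable. Define the *support slopes*

$$\lambda_i(f,S)=\inf\ \liminf_{k\to\infty}\|\mathcal D_if(x^k)^*p\|,$$

where the infimum is over all unit $p\in Y$ and all maximizing sequences $\{x^k\}$ of $f_p$ on $S$.

**Lemma 4.2.** *Let $f\in\mathcal F_\gamma(S,Y)$ and $\sigma_i>r_i\gamma$ for $i=1,\dots,n$. The following are equivalent:*

(i) *$\lambda_i(f,S)\ge\sigma_i$ for all $i$.*

(ii) *For every unit $p$ there is $a(p)\in S$ such that $\nabla f_p(a(p))\in N(a(p),S)$ and $\|\mathcal D_if(a(p))^*p\|\ge\sigma_i$ for all $i$.*

*In this case (7) and (8) hold with $\mu=\min_i\sigma_i/r_i$. In particular, $a(p)$ is the strong maximizer of $f_p$ on $S$.*

**Proof.** The normal cone to $S$ is the product of the normal cones to the factors. So (ii) and (4) give (7), hence (8), and (i) follows.

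Assume (i). Take a maximizing sequence of $\varphi=f_p$, with $v^k$ and $z^k$ as in Lemma 2.1. Let $\gamma<\mu'<\min_i\sigma_i/r_i$. For large $k$ we have $\|v_i^k\|\ge\mu'r_i$ and $v_i^k\in N(z_i^k,S_i)$. Thus (4) gives (3) with $\mu'$ in place of $\mu$. The sequence converges to a maximizer, which satisfies (ii). □

Suppose that $\lambda_i(f,S)>r_i\gamma$ for all $i$. For a unit vector $p$ put

$$v_i=\mathcal D_if(a(p))^*p,\qquad A_i=\mathcal D_if(a(p))\,Q_{v_i},\qquad c_i=\frac{\|v_i\|}{r_i}-\gamma,\tag{9}$$

and define

$$M_p=\sum_{i=1}^n\frac{A_iA_i^*}{c_i},\qquad\varrho(f,S)=\sup_{\|p\|=1}\|M_p\|<+\infty.\tag{10}$$

**Theorem 4.3.** *Let $\dim Y\ge2$, let $S$ be a product of strongly convex sets with radii $r_1,\dots,r_n$, and let $f\in\mathcal F_\gamma(S,Y)$. If $\lambda_i(f,S)>r_i\gamma$ for all $i$, then $f(S)$ is strongly convex and*

$$\mathcal R^+(f(S))\le\varrho(f,S).$$

**Proof.** By Lemmas 4.1 and 4.2, the bounded set $f(S)$ is closed and convex. Fix a unit $p$ and any $q\in Y$. We have $\mathcal D_if(a(p))^*q=\alpha_iv_i+A_i^*q$ for some real $\alpha_i$. Put

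$$c_i(t)=(1+t\alpha_i)\frac{\|v_i\|}{r_i}-\gamma\|p+tq\|.$$

Then $c_i(t)\to c_i>0$ as $t\to0$. For small $|t|$ and every $x=a(p)+\xi\in S$, (2) and (4) give

$$f_{p+tq}(x)-f_{p+tq}(a(p))\le\sum_i\Big(t\langle A_i^*q,\xi_i\rangle-\frac{c_i(t)}2\|\xi_i\|^2\Big)\le\frac{t^2}2\sum_i\frac{\|A_i^*q\|^2}{c_i(t)}.$$

The last sum tends to $\langle M_pq,q\rangle$. Since $A_i^*p=Q_{v_i}v_i=0$, this limit is at most $\varrho(f,S)\|Q_pq\|^2$. Apply Lemma 3.1 with $y_p=f(a(p))$ and any $R>\varrho(f,S)$. □

**Remark 4.4.** Let the sets $S_i$ have interior points. Suppose that in the $i$-th variable $f$ is $L_i$-Lipschitz and covering with constant $\sigma_i>r_i\gamma$. For $x\in\operatorname{int}S$, unit $p$ and small $t>0$, the value $f(x)+\sigma_itp$ is reached by moving $x_i$ by at most $t$. So (2) gives $\sigma_it\le\|\mathcal D_if(x)^*p\|t+\gamma t^2/2$. Letting $t\to0$ and using continuity, we get $\|\mathcal D_if(x)^*p\|\ge\sigma_i$ on all of $S$.

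Hence $\lambda_i(f,S)\ge\sigma_i$. Also $\|A_i\|\le L_i$, so $\varrho(f,S)$ does not exceed (1). This recovers [9, Theorems 4.2, 4.6]. (If $\dim Y=1$, the two lemmas already show that $f(S)$ is a closed segment, and its length is at most $2\sum_i r_iL_i$.)

**Example 4.5.** Let $X_i=Y=\mathbb R^n$ with $n\ge2$, and let $r_i=1$, $\gamma=0$. Put $f(x)=\sum_iE_ix_i$, where $E_i$ multiplies the $i$-th coordinate by $L>1$ and fixes the others. The sum (1) equals $nL^2$. On the other hand, $c_i\ge1$ and $A_iA_i^*\le E_i^2$, so $\varrho(f,S)\le L^2+n-1$.

## 5. Stable convexity of the image

In this section $\gamma>0$, $\dim Y\ge2$, the set $\Omega\subset X$ is bounded and convex, and $\mathcal F=\mathcal F_\gamma(\Omega,Y)$. For $0<R<\infty$, *$R$-convex* means strongly convex with radius $R$. We let *$\infty$-convex* mean convex, and put $1/\infty=0$.

For a nonempty closed convex set $T\subset\Omega$, let $\mathcal U_R(T)$ be the interior in $\mathcal F$ of the set of mappings $g$ such that $g(T)$ is $R$-convex. Clearly $\mathcal U_R(T)\subset\mathcal U_\infty(T)$. An upper limit is understood as the infimum of the suprema over neighbourhoods.

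**Lemma 5.1.** *Let $p\in Y$ be a unit vector.*

(i) *If $f\in\mathcal U_\infty(T)$, then $f_p$ has a strong maximizer on $T$.*

(ii) *Let $\mathcal U\subset\mathcal U_\infty(T)$ be open in $\mathcal F$, let $0<\kappa<1$ and $f,\kappa f\in\mathcal U$, and let $a$ be the maximizer of $f_p$ on $T$. Then there are $g\in\mathcal U$ and $\delta>0$ such that $\mathcal Dg=\kappa\mathcal Df(a)$ on $\Omega\cap B_{2\delta}(a)$ and $a$ is the strong maximizer of $g_p$ on $T$.*

**Proof.** (i): Multiplying $f$ by a number slightly less than $1$, we may assume that $\operatorname{lip}(\mathcal Df,\Omega)<\gamma$. Suppose the assertion fails. Then there are $d>0$ and maximizing sequences $\{a^k\}$, $\{b^k\}$ with $\|a^k-b^k\|\ge d$. Take a unit $q\perp p$. Interchanging $a^k$ and $b^k$ where necessary, assume that $f_q(a^k)\ge f_q(b^k)$. Put

$$g^k(x)=f(x)-\varepsilon\|x-a^k\|^2\|x-b^k\|^2p+\varepsilon\langle a^k-b^k,x\rangle q.$$

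As $\Omega$ is bounded, one small $\varepsilon>0$ gives $g^k\in\mathcal U_\infty(T)$ for all $k$. So there are $z^k\in T$ with $2g^k(z^k)=g^k(a^k)+g^k(b^k)$. Taking inner products with $p$, we get

$$f_p(z^k)-\varepsilon\|z^k-a^k\|^2\|z^k-b^k\|^2\to\sup_Tf_p.$$

Hence $\min\{\|z^k-a^k\|,\|z^k-b^k\|\}\to0$. The mappings $g^k$ have a common Lipschitz constant, so $g^k(a^k)-g^k(b^k)\to0$. But the inner product of this difference with $q$ is at least $\varepsilon d^2$, a contradiction.

(ii): Lemma 2.2, applied to $\kappa f$ at $a$, gives $g=\chi\kappa f+(1-\chi)\ell\in\mathcal U$. On $T$ both $\kappa f_p$ and $\ell_p$ are at most $\kappa f_p(a)=g_p(a)$. So $a$ maximizes $g_p$, and by (i) it is the strong maximizer. □

**Lemma 5.2.** *Let $g\in\mathcal F$ and $\|p\|=1$, and let $z$ maximize $g_p$ on $T$. Suppose that, for some $\beta\in(0,1]$, the derivative $\mathcal Dg$ is constant on $\Omega\cap B_{3\beta}(z)$ and every $G\in\mathcal F$ with $\|G-g\|_1\le2\gamma\beta$ belongs to $\mathcal U_R(T)$. Then for all $x\in T\cap B_\beta(z)$*

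$$2\langle\nabla g_p(z),x-z\rangle+\gamma\|x-z\|^2+\frac1R\|Q_p\mathcal Dg(z)(x-z)\|^2\le0.\tag{11}$$

**Proof.** For $0\le\alpha<\beta$ put

$$\theta_\alpha(\tau)=\max\{0,\min\{\tau-\alpha,2\beta-\tau\}\},\qquad\psi_\alpha(x)=\int_0^{\|x-z\|}\theta_\alpha(\tau)\,d\tau.$$

The function $\theta_\alpha$ is $1$-Lipschitz and $0\le\theta_\alpha(\tau)\le\tau$. Hence $\nabla\psi_\alpha$ is $1$-Lipschitz. Moreover, $0\le\psi_\alpha\le\beta^2$, $\|\nabla\psi_\alpha\|\le\beta$, and $\nabla\psi_\alpha=0$ outside $B_{2\beta}(z)$.

Let $0\le s\le\gamma$. The derivative of $g+s\psi_\alpha p$ is $\gamma$-Lipschitz on $\Omega\cap B_{3\beta}(z)$ and on $\Omega\setminus B_{2\beta}(z)$, and therefore on the convex set $\Omega$. It follows that $g+s\psi_\alpha p\in\mathcal U_R(T)$.

Fix $\alpha>0$. Let $s$ be the largest number in $[0,\gamma]$ for which $z$ maximizes $g_p+s\psi_\alpha$ on $T$. If $s<\gamma$, there are $s_k\downarrow s$ and $x^k\in T$ with

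$$g_p(x^k)+s_k\psi_\alpha(x^k)>g_p(z).$$

Then $\psi_\alpha(x^k)>0$, so $\|x^k-z\|>\alpha$. Yet $\{x^k\}$ is a maximizing sequence of $g_p+s\psi_\alpha$, which contradicts Lemma 5.1(i). Thus $s=\gamma$.

Letting $\alpha\to0$, we find that $z$ maximizes $G_p$ on $T$, where $G=g+\gamma\psi_0p$. For $x\in T\cap B_\beta(z)$ put

$$\Delta=G(x)-G(z)=\mathcal Dg(z)(x-z)+\frac\gamma2\|x-z\|^2p.$$

Since $G(T)$ is $R$-convex, (4) gives $2\langle p,\Delta\rangle+\|\Delta\|^2/R\le0$. This implies (11). □

Now let $X=X_1\times\dots\times X_n$ and fix $r_1,\dots,r_n>0$. Let $\mathcal P$ be the set of pairs $(g,T)$ with $g\in\mathcal F$ and $T=T_1\times\dots\times T_n\subset\Omega$, where each $T_i$ is strongly convex with radius $r_i$ and has nonempty interior. The distance in $\mathcal P$ is $\|g-g'\|_1+h(T,T')$.

**Theorem 5.3.** *Let $\gamma>0$, and let $X_1,\dots,X_n,Y$ be Hilbert spaces of dimension at least two, finite or infinite. For $(f,S)\in\mathcal P$ the following are equivalent:*

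(i) *$\lambda_i(f,S)>r_i\gamma$ for $i=1,\dots,n$.*

(ii) *$g(T)$ is strongly convex for all $(g,T)\in\mathcal P$ near $(f,S)$.*

(iii) *$g(T)$ is convex for all $(g,T)\in\mathcal P$ near $(f,S)$.*

*In this case*

$$\limsup_{(g,T)\to(f,S)}\mathcal R^+(g(T))=\varrho(f,S).\tag{12}$$

*If every $S_i$ is a ball of radius $r_i$, all this remains true with $T=S$ fixed.*

**Proof.** Assume (i), and put $L=\operatorname{lip}(f,\Omega)$. Let the distance from $(g,T)$ to $(f,S)$ be less than $\varepsilon<1$. Let $\|p\|=1$, and let $x\in T$ satisfy $g_p(x)\ge\sup_Tg_p-\varepsilon$. Choose $x'\in S$ with $\|x'-x\|<\varepsilon$. Since $T$ has a point within $\varepsilon$ of $a(p)$, we get

$$f_p(x')\ge f_p(a(p))-(3+2L)\varepsilon.$$

By (8), $\|x-a(p)\|=O(\sqrt\varepsilon)$, and so $\|\mathcal Dg(x)-\mathcal Df(a(p))\|=O(\sqrt\varepsilon)$, uniformly in $p$. Hence $(g,T)$ satisfies (i) when $\varepsilon$ is small.

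The numbers $c_i$ and $\|v_i\|$ in (9) stay bounded away from zero. So the same estimate shows that $\varrho(g,T)\to\varrho(f,S)$. Theorem 4.3 now gives (ii) and the inequality "$\le$" in (12). Clearly (ii) implies (iii).

For the converse, let $0<R\le\infty$, and suppose that $g(T)$ is $R$-convex for all pairs in an open neighbourhood $\mathcal V$ of $(f,S)$. It suffices to prove (i) and $\varrho(f,S)\le R$. Note that $g\in\mathcal U_R(T)$ whenever $(g,T)\in\mathcal V$.

Fix $\kappa\in(0,1)$ with $(\kappa f,S)\in\mathcal V$, and then fix a unit $p$. Take $a$, $g$, $\delta$ from Lemma 5.1, applied to the set $S$ and to $\mathcal U=\{G:(G,S)\in\mathcal V\}$. The vectors $v_i=\mathcal D_if(a)^*p$ belong to $N(a_i,S_i)$. They are nonzero: otherwise $g_p$ would not depend on $x_i$ near $a$, and its maximizer would not be unique. Put $e_i=v_i/\|v_i\|$.

We cut $S$ so that its factors become spherical near the maximizer. Fix $b\in\operatorname{int}S$. For $0<t<1$ put

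$$z=(1-t)a+tb\in\operatorname{int}S,\qquad T_i=S_i\cap B_{r_i}(z_i-r_ie_i).$$

Since $S_i\subset B_{r_i}(a_i-r_ie_i)$, we have

$$(1-t)S_i+tb_i\subset B_{(1-t)r_i}\big(z_i-(1-t)r_ie_i\big)\subset B_{r_i}(z_i-r_ie_i).$$

Thus $(1-t)S+tb\subset T\subset S$. For small $t$ it follows that $(g,T)\in\mathcal V$, $z\in B_\delta(a)$, and $g_p(z)>\sup_{S\setminus B_\delta(a)}g_p$. On $T\cap B_\delta(a)$ we have

$$g_p(x)-g_p(z)=\kappa\sum_i\langle v_i,x_i-z_i\rangle\le0.$$

So $z$ maximizes $g_p$ on $T$, and Lemma 5.2 applies with a small $\beta$. If every $S_i$ is a ball of radius $r_i$, no cut is needed, and we take $T=S$, $z=a$.

Let $\xi=(\xi_1,\dots,\xi_n)$ with $\xi_i\perp v_i$. For small $\tau$ the point with components

$$x_i=z_i+\tau\xi_i-\Big(r_i-\sqrt{r_i^2-\tau^2\|\xi_i\|^2}\Big)e_i$$

belongs to $T$. Substitute it into (11), divide by $\tau^2$, and let $\tau\to0$. Since $\mathcal Df(a)\xi\perp p$, we obtain

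$$\frac{\kappa^2}R\|\mathcal Df(a)\xi\|^2\le\sum_i\Big(\frac{\kappa\|v_i\|}{r_i}-\gamma\Big)\|\xi_i\|^2.\tag{13}$$

As $\dim X_i\ge2$, this gives $\|v_i\|\ge r_i\gamma/\kappa$. Here $\kappa$ does not depend on $p$, and $a$ is the strong maximizer of $f_p$. Hence $\lambda_i(f,S)\ge r_i\gamma/\kappa>r_i\gamma$, which is (i).

If $R<\infty$, let $\kappa\to1$ in (13) and take $\xi_i=A_i^*q/c_i$ with $q\in Y$. The result is $\|M_pq\|^2\le R\langle M_pq,q\rangle$. So $\|M_p\|\le R$ for every unit $p$, and $\varrho(f,S)\le R$. □

**Example 5.4.** Let $n=1$, $X=Y\times\mathbb R$ and $f(y,t)=ty$. Then $\nabla f_p(y,t)=(tp,\langle y,p\rangle)$, and we may take $\gamma=1$. Let $S=\Omega=B_r((0,1))$ with any $r>0$. Since $\|\mathcal Df(0,t)\|=|t|$, the covering hypothesis of [9] can hold only for $r<1/2$.

Choose $m>1$ with $r=\sqrt{m^2+1}/(m^2-1)$, and put $a(p)=(mp,m^2)/(m^2-1)$. Then

$$\|a(p)-(0,1)\|=r,\qquad\nabla f_p(a(p))=m\big(a(p)-(0,1)\big).$$

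By Lemma 4.2, $\lambda_1(f,S)=mr>r\gamma$. So for every $r$, all pairs in $\mathcal P$ near $(f,S)$ have strongly convex images. For $r>1$ the origin is an interior point of $S$. Lemma 2.2, applied there to $\kappa f$ with $\kappa<1$ close to $1$, shows that some of these mappings vanish on an open subset of $S$.

We now keep the set fixed and drop its strong convexity. Condition (14) below is a uniform growth condition, of the kind met in the study of tilt stability, a notion introduced in [11].

**Theorem 5.5.** *Let $\gamma>0$ and $2\le\dim Y<\infty$. Let $S=\Omega$ be a nonempty bounded closed convex subset of a Hilbert space, and let $f\in\mathcal F$. For $0<R<\infty$ consider the following condition.*

$(C_R)$ *For every unit $p$, the function $f_p$ has a strong maximizer $a$ on $S$, and there is $\mu>\gamma$ such that*

$$2\langle v,x'-x\rangle+\mu\|x'-x\|^2+\frac1R\|Q_p\mathcal Df(a)(x'-x)\|^2\le0\tag{14}$$

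*for all $(x,x',v)$ near $(a,a,\nabla f_p(a))$ with $x,x'\in S$ and $v\in N(x,S)$.*

*The image $g(S)$ is convex for all $g\in\mathcal F$ near $f$ if and only if $(C_R)$ holds for some $R$. In this case*

$$\limsup_{g\to f}\mathcal R^+(g(S))=\inf\{R:\ (C_R)\text{ holds}\}.$$

**Proof.** Let $f\in\mathcal U_R(S)$, where $0<R\le\infty$. Fix $\kappa\in(0,1)$ with $\kappa f\in\mathcal U_R(S)$. For a unit $p$ take $a$, $g$, $\delta$ from Lemma 5.1 with $\mathcal U=\mathcal U_R(S)$, and put $v^0=\nabla f_p(a)$. Choose $0<\beta\le\min\{1,\delta/3\}$ so that all $G\in\mathcal F$ with $\|G-g\|_1\le3\gamma\beta$ belong to $\mathcal U$.

For $x\in S$ and $v\in N(x,S)$ consider

$$\tilde g=g+\kappa\langle v-v^0,\cdot-a\rangle p\in\mathcal F.$$

If $(x,v)$ is close enough to $(a,v^0)$, then $x\in B_\delta(a)$, $\|\tilde g-g\|_1\le\gamma\beta$, and $\tilde g_p(x)>\sup_{S\setminus B_\delta(a)}\tilde g_p$. Since $\nabla\tilde g_p=\kappa v$ on $S\cap B_{2\delta}(a)$, the point $x$ maximizes $\tilde g_p$ on $S$. Lemma 5.2 gives (14) for $x'\in S\cap B_\beta(x)$, with $\mu=\gamma/\kappa$ and with $R/\kappa$ in place of $R$.

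For finite $R$ this proves $(C_{R/\kappa})$, where $\kappa$ is arbitrarily close to $1$. For $R=\infty$, decrease $\mu$ slightly. As $\kappa$ does not depend on $p$ and $\mathcal Df$ is bounded, we get $(C_{R'})$ for some finite $R'$.

It remains to show that $(C_R)$ implies $f\in\mathcal U_R(S)$. Fix a unit $p$, with $a$, $\mu$ from $(C_R)$, and put $v^0=\nabla f_p(a)$. By (14) at $(x,v)=(a,v^0)$ and the convexity of $S$, the point $a$ is also the strong maximizer of $\langle v^0,\cdot\rangle$ on $S$.

Let $\varepsilon>0$ be small, and let $(g,q)$, with $g\in\mathcal F$ and $\|q\|=1$, be sufficiently close to $(f,p)$. Consider any maximizing sequence $\{x^k\}$ of $g_q$, with $v^k$, $z^k$ as in Lemma 2.1. Because $a$ strongly maximizes both $f_p$ and $\langle v^0,\cdot\rangle$, for large $k$ we have $x^k,z^k\in B_\varepsilon(a)$ and $v^k\in B_\varepsilon(v^0)$. Thus (14) implies (3), and $g_q$ has a strong maximizer $b(q)\in B_\varepsilon(a)$.

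For $x\in S\cap B_{2\varepsilon}(a)$ put $\xi=x-b(q)$ and $\Delta=g(x)-g(b(q))$. On this set $Q_q\mathcal Dg$ is uniformly close to $Q_p\mathcal Df(a)$. So, if $\varepsilon$ and the neighbourhood of $(f,p)$ are small enough,

$$\|Q_q\Delta\|^2\le\|Q_p\mathcal Df(a)\xi\|^2+R(\mu-\gamma)\|\xi\|^2.$$

Together with (2) and (14) this yields

$$2\langle q,\Delta\rangle\le-\|Q_q\Delta\|^2/R.\tag{15}$$

The unit sphere of $Y$ is compact. Hence, for all $g$ near $f$ and all unit $q$, the strong maximizer $b(q)$ exists and (15) holds for $x\in S$ near $b(q)$. Fix such a $g$. Since the maximizers are strong, $b$ is continuous on the sphere. Extend it continuously to the unit ball by $b(tq)=(1-t)x^0+tb(q)$, where $x^0\in S$ and $0\le t\le1$.

Suppose that $y\in\overline{\operatorname{conv}}\,g(S)\setminus g(S)$. By Brouwer's theorem the map

$$w\mapsto\frac{y-g(b(w))}{\|y-g(b(w))\|}$$

has a fixed point $q$ in the unit ball. Then $\|q\|=1$ and $\langle q,y\rangle>g_q(b(q))=\max_Sg_q$, which is impossible. So $g(S)$ is closed and convex.

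Finally, let $\|q\|=1$ and $w\in Y$. For small $|t|$ the maximizer $x$ of $g_{q+tw}$ is near $b(q)$, and (15) gives

$$\langle q+tw,\Delta\rangle=(1+t\langle q,w\rangle)\langle q,\Delta\rangle+t\langle Q_qw,Q_q\Delta\rangle\le\frac{Rt^2\|Q_qw\|^2}{2(1+t\langle q,w\rangle)}.$$

By Lemma 3.1, $g(S)$ is strongly convex with radius $R$. □

**Remark 5.6.** The necessity part of this proof does not use $\dim Y<\infty$. We do not know whether a uniform version of $(C_R)$ is sufficient for infinite-dimensional $Y$ and arbitrary $S$.

## 6. Weak convexity of the image

Here $f=f(x,u_1,\dots,u_n)$, and $\mathcal D_i$ is the derivative in $u_i$.

**Theorem 6.1.** *Let $S\subset X_0$ be nonempty and weakly convex with radius $r_0$. Let $U=U_1\times\dots\times U_n$, where $U_i\subset X_i$ is strongly convex with radius $r_i$, and let $f\in\mathcal F_\gamma(\operatorname{conv}S\times U,Y)$. Suppose that there are $\beta,L>0$ and $\sigma_i>r_i\gamma$ such that, for all $x,x'\in S$ and $u\in U$,*

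$$\|f(x',u)-f(x,u)\|\ge\beta\|x'-x\|,\qquad\|\mathcal D_xf(x,u)\|\le L,\qquad\lambda_i(f(x,\cdot),U)\ge\sigma_i.$$

*Put*

$$\varrho_x=\frac{r_0\beta^2}{L+r_0\gamma},\qquad\varrho_u=\sup_{S\times U}\Big\|\sum_{i=1}^n\frac{r_i\,\mathcal D_if\,(\mathcal D_if)^*}{\sigma_i-r_i\gamma}\Big\|.$$

*If $\varrho_u<\varrho_x$, then $f(S,U)$ is closed and weakly convex with radius $\varrho_x-\varrho_u$.*

**Proof.** By Lemmas 4.1 and 4.2, each set $f(x,U)$ with $x\in S$ is closed and convex. For two points $(x,u)$, $(x',u')$ of $S\times U$ put

$$\xi=x'-x,\qquad\Delta=f(x',u')-f(x,u),\qquad\omega=\Big(\sum_i\Big(\frac{\sigma_i}{r_i}-\gamma\Big)\|u_i'-u_i\|^2\Big)^{1/2}.$$

The Cauchy–Schwarz inequality and integration over $[u,u']$ give $\|f(x,u')-f(x,u)\|\le\sqrt{\varrho_u}\,\omega$. Hence

$$\beta\|\xi\|\le\|\Delta\|+\sqrt{\varrho_u}\,\omega.\tag{16}$$

Suppose that $\|p\|=1$, that $u$ maximizes $f_p(x,\cdot)$ on $U$, and that $\mathcal D_xf(x,u)^*p\in N(x,S)+B_\varepsilon(0)$. Then $\mathcal D_if(x,u)^*p$ is a normal to $U_i$ at $u_i$ of length at least $\sigma_i$. So (2), (4) and (5) yield

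$$2\langle p,\Delta\rangle\le\frac{\beta^2\|\xi\|^2}{\varrho_x}-\omega^2+\varepsilon\Big(2\|\xi\|+\frac{\|\xi\|^2}{r_0}\Big).\tag{17}$$

Assume that some $y\notin f(S,U)$ lies in the closure of $f(S,U)$. The function $\varphi(x)=\operatorname{dist}(y,f(x,U))$ is continuous and positive on $S$, with infimum $0$. Take $x^k$, $z^k$ from Proposition 2.3. Let $f(x^k,u^k)$ be the projection of $y$ onto $f(x^k,U)$, and let $p^k$ be the unit vector directed from this projection to $y$.

Then $u^k$ maximizes $f_{p^k}(x^k,\cdot)$ on $U$. Also $x^k$ minimizes $\|y-f(\cdot,u^k)\|+\|\cdot-z^k\|^2$ on $S$, so

$$\mathcal D_xf(x^k,u^k)^*p^k-2(x^k-z^k)\in N(x^k,S).$$

Apply (16) and (17) to $(x^k,u^k)$ and $(x^m,u^m)$, and let $k,m\to\infty$. Here $\Delta\to0$ and $\varepsilon=2\|x^k-z^k\|\to0$. The numbers $\omega$ are bounded, and by (16) so are the vectors $\xi$. We get $(1-\varrho_u/\varrho_x)\,\omega^2\le o(1)$. Thus $\omega\to0$ and $\xi\to0$. So $(x^k,u^k)$ converges to a preimage of $y$ in $S\times U$. This contradiction proves closedness.

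Now let $p$ be a unit normal to $f(S,U)$ at $f(x,u)$. It is also normal to the convex subset $f(x,U)$, so $u$ maximizes $f_p(x,\cdot)$ on $U$. By the chain rule, $\mathcal D_xf(x,u)^*p\in N(x,S)$. Hence (17) holds with $\varepsilon=0$. By (16) and the Cauchy–Schwarz inequality,

$$\beta^2\|\xi\|^2\le\varrho_x\Big(\frac{\|\Delta\|^2}{\varrho_x-\varrho_u}+\omega^2\Big).$$

Therefore $2\langle p,\Delta\rangle\le\|\Delta\|^2/(\varrho_x-\varrho_u)$, which is (5) for $f(S,U)$. □

**Remark 6.2.** In view of Remark 4.4, the case $n=1$ contains [9, Theorem 5.5]. To compare the constants, replace $X_0$ by the closed affine hull of $S$. Then $\|\mathcal D_xf(x,u)\|\le\operatorname{lip}(f(\cdot,u),\operatorname{conv}S)$.
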